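# Accelerated successive orthogonal projections at singular solutions of analytic systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study accelerated block Kaczmarz methods near a solution $x^*$ of a real-analytic system. The gradients within each block are assumed linearly independent at $x^*$, but the Jacobian of the whole system is arbitrary. We prove that Martínez's accelerated method still converges locally. Our main result is that symmetric sweeps with Nesterov's extrapolation reduce the sweep residual to $12\|x^0-x^*\|/k$ in $k$ iterations, for every such system and every $x^0$ close enough to $x^*$. Among methods which combine these sweeps linearly, this order is optimal even for linear systems. At an isolated solution with Łojasiewicz exponent $d>1$, restarts give an error $O(k^{-1/(d-1)})$, whereas the unaccelerated error can be of order $k^{-1/(2d-2)}$. Under a further condition, satisfied by every isolated solution with a one-dimensional null space, occasional use of Martínez's acceleration step gives an error $O(e^{-c\sqrt k})$.

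## 1. Introduction

Consider a system of equations
$$F(x)=0,\qquad F=(F_1,\dots,F_m),\qquad x\in\mathbb R^n,$$
split into $m$ blocks. The successive orthogonal projections method (SOP), or nonlinear block Kaczmarz method, projects the current point onto the linearization of each block in turn. It stores one block of the Jacobian and a few vectors.

Martínez [19] accelerated SOP by a line search which De Pierro had introduced for linear systems (see also [2,10,28]). He proved local convergence when the Jacobian $J(x^*)$ is nonsingular, with the same rate bound as for SOP. He also recalled that De Pierro's linear theory includes singular systems. This raises the question of whether acceleration is possible at a singular solution of a nonlinear system, where SOP may be sublinear and acceleration is most needed.

For linear systems, singular or not, Krylov acceleration of symmetric sweeps answers the question [4]. Nonlinear Kaczmarz methods are usually analysed under a tangential cone condition or convexity [9,11]; momentum variants are studied in [7]. For two semialgebraic or subanalytic sets there are convergence results without transversality, and without acceleration [8,22]. In optimization, the $O(k^{-2})$ bound of Nesterov [21] has been obtained under convexity, under convexity-type conditions along rays to the minimizer [13], and for minorizing Gauss–Newton models [29]. The gains proved for general nonconvex functions are smaller [5]. The cone and ray conditions already fail for two plane curves with a contact of high order. Deflation [18] treats isolated singular solutions, but it uses the whole Jacobian and higher derivatives.

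We show that analyticity suffices. We keep Martínez's assumption that each block has full row rank, and assume nothing else about $J(x^*)$. For starting points close enough to $x^*$ we prove the following.

1. Martínez's method converges to a solution, over his whole range of relaxation parameters (Theorem 1).
2. Symmetric sweeps with momentum attain the optimal residual order $1/k$ of the linear theory, with an absolute constant. At an isolated singular solution, restarts give twice the error exponent which SOP attains in the worst case (Theorem 2).
3. At singular solutions of uniform order, defined in Section 4, Martínez's method converges faster than any power of $k$ if its acceleration step is taken only occasionally (Theorem 3).

The proof of Theorem 2 also gives Nesterov's $O(k^{-2})$ bound near every local minimizer of every analytic function.

The Euclidean distance to $x^*$ is not a suitable merit function, because the region of small residuals may be a thin curved valley. We replace it by a function adapted to a Lipschitz stratification [20,23,24]. The idea of controlling projections by a Whitney extension whose gradient is tangent to the sets is due to Kirchheim, Kopecká and Müller [15], who treated linear subspaces. Lai and Song [17] applied Lipschitz stratifications to subgradient methods. The closest precedent of Theorem 3 is the work of Davis, Drusvyatskiy and Jiang [6], who alternate short gradient steps with long Polyak steps along a valley.

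Section 2 describes the methods. Section 3 constructs the merit function and proves Theorem 1. Section 4 contains the results on speed, Section 5 gives examples which delimit them, and Section 6 lists what remains open.

### Notation

- $\|\cdot\|$ is the Euclidean norm or the associated operator norm.
- $J$ and $J_i$ are the Jacobian matrices of $F$ and $F_i$.
- $\Omega(y)=y\log(1/\|y\|)$ for a vector or scalar $y$, and $\psi(a)=\frac12a^2\log(1/a)$. Both are $0$ at $0$.
- $c$ and $C$ are positive constants which may change from line to line. They may depend on the system and on the solution considered, but not on the iteration index.

## 2. The methods

### General hypotheses

Let $D\subset\mathbb R^n$ be open, let $F_i:D\to\mathbb R^{n_i}$ be real analytic, and let $F(x^*)=0$. We assume that the rows of each $J_i(x^*)$ are linearly independent. After shrinking $D$, this holds throughout $D$. For blocks of one equation it only says that the gradients do not vanish. The number of equations and the rank of $J(x^*)$ are arbitrary, and $x^*$ need not be isolated.

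### Basic definitions

Fix $0<\delta\le1$ and let $w\in[\delta,2-\delta]^m$. A *sweep* from $x_0=x$ is
$$u_i=-w_i\,[J_i(x_{i-1})J_i(x_{i-1})^T]^{-1}F_i(x_{i-1}),\qquad x_i=x_{i-1}+J_i(x_{i-1})^Tu_i, \tag{1}$$
for $i=1,\dots,m$. Put $S(x)=x_m$, so that SOP is $x^{k+1}=S(x^k)$. The *sweep residual* $R(x)\ge0$ is defined by
$$R(x)^2=\sum_{i=1}^m\Big(\frac2{w_i}-1\Big)\|x_i-x_{i-1}\|^2. \tag{2}$$
Near $x^*$, the norms of $u_i$, $x_i-x_{i-1}$ and $F_i(x_{i-1})$ are comparable. Since $F$ is locally Lipschitz, induction on $i$ gives, uniformly in $w$,
$$c\|F(x)\|\le R(x)\le C\|F(x)\|. \tag{3}$$

Martínez's accelerated method (ASOP) is $x^{k+1}=A(x^k,w^k,\xi^k)$, where $\xi\in[0,2]$ and
$$A(x,w,\xi)=x+t\,(S(x)-x),\qquad t=1+\xi(\lambda-1),\qquad \lambda=-\frac{\sum_i\langle F_i(x),u_i\rangle}{\|S(x)-x\|^2}. \tag{4}$$
We set $A(x,w,\xi)=x$ if $F(x)=0$. The choice $\xi=0$ gives SOP.

For the second method, fix $w$. Let $\tilde S$ be the sweep through the blocks in the order $1,\dots,m,m,\dots,1$, with block $i$ using $w_i$ both times. The method MSOP applies Nesterov's extrapolation to $\tilde S$:
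$$x^{-1}=x^0,\qquad y^k=x^k+\frac{k}{k+4}(x^k-x^{k-1}),\qquad x^{k+1}=\tilde S(y^k). \tag{5}$$
In *restarted MSOP*, the recursion (5) is started afresh from $x^k$ as soon as $R(x^k)\le\frac12R(x^0)$. The test costs one forward sweep. Neither version needs any constant of the problem.

As an illustration, take $d\ge3$ and the two equations
$$b-a^2=0,\qquad b-a^2-a^d=0$$
in the unknowns $(a,b)$. At $(a,a^2)$ we have $\|F\|=|a|^d$. Halfway from this point to the solution $0$, $\|F\|$ is of the much larger order $a^2$. So the residual is not even monotone along rays to the solution. We shall see that the error of SOP can be of order $k^{-1/(2d-2)}$ here. The error of restarted MSOP is $O(k^{-1/(d-1)})$, and that of ASOP with occasional acceleration is $O(e^{-c\sqrt k})$.

## 3. A local convergence theorem

### Some results from geometry

Let $K\subset\mathbb R^{n+1}$ be a compact subanalytic set of dimension $n$ and diameter at most $1/2$. Let finitely many compact subanalytic subsets of $K$ be given, one of them a single point. We use four published results.

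**(A) Lipschitz stratification** ([24], in the equivalent form of [23, Proposition 1.5]). There are compact subanalytic sets
$$K=K^n\supset\dots\supset K^0\supset K^{-1}=\emptyset$$
such that $M_j=K^j\setminus K^{j-1}$ is empty or a smooth $j$-dimensional submanifold. Each given subset is a union of connected components of the $M_j$. Write $T_p$ for the tangent space at $p$ of the $M_j$ containing $p$, and call a vector field *tangent* if its value at each $p$ lies in $T_p$. If $K^{j-1}\subset W\subset K^j$, every $L$-Lipschitz tangent field on $W$ extends to a $CL$-Lipschitz tangent field on $K$.

(The general statement also involves the size of the field on the lowest skeleton. Here $K^0\neq\emptyset$, and tangent fields vanish on it.)

**(B) Decomposition** [16]. A bounded subanalytic set is a finite union of sets $\Gamma$ in which any two points $p,p'$ are joined by an arc of length at most $C\|p-p'\|$.

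**(C) Uniformization and normal crossings** [3, Theorems 0.1 and 4.4]. Let $E$ be compact and subanalytic, and let finitely many polynomials $g$ be given. There are finitely many analytic maps $\varphi:(-1,1)^s\to E$ such that the images of the cubes $[-\frac12,\frac12]^s$ cover $E$. Each $g\circ\varphi$ is either identically zero or a monomial times an analytic function without zeros.

**(D) Whitney extension** [26, Chapter VI]. Suppose that a vector field $\nu$ on a bounded set satisfies
$$\|\nu(p)-\nu(p')\|\le C\|p-p'\|,\qquad |\langle\nu(p),p'-p\rangle|\le C\|p-p'\|^2 .$$
Then $\nu$ is the restriction of the gradient of a $C^{1,1}$ function on the whole space.

Let $P_p$ be the orthogonal projector onto $T_p$, and $P_p^\perp=I-P_p$. Put $\rho_j(x)=\operatorname{dist}(x,K^j)$ and $\rho_{-1}=1$.

**Lemma 1.** *Let $j\ge1$, $q\in M_j$, $v\in T_q$ and $\rho=\rho_{j-1}(q)$.*

*(i) There is a tangent field on $K$ with value $v$ at $q$ and Lipschitz constant $C\|v\|/\rho$. Moreover,*
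$$\|P_p^\perp P_q\|\le C\|p-q\|/\rho\quad(p\in K),\qquad \|P_p-P_q\|\le C\|p-q\|/\rho\quad(p\in M_j). \tag{6}$$

*(ii) $M_j$ is a finite union of pieces $\Gamma$ on which*
$$\|P_p^\perp(p'-p)\|\le C\|p'-p\|^2/\rho_{j-1}(p)\qquad(p,p'\in\Gamma). \tag{7}$$

*(iii) If $q'\in M_j$ and $\|q'-q\|,\|v\|\le c\rho$, there is an arc in $M_j$ of length at most $2\|v\|$ from $q'$ to a point $q''$ with $P_q(q''-q')=v$. If $q'=q$, then $\|q''-q-v\|\le C\|v\|^2/\rho$.*

**Proof.** (i) Use (A) to extend the field which is $0$ on $K^{j-1}$ and $v$ at $q$. Its value at $p$ lies in $T_p$, within $C\|v\|\|p-q\|/\rho$ of $v$. This gives the first inequality. For subspaces of equal dimension, $\|P_p-P_q\|=\|P_p^\perp P_q\|$.

(ii) Apply (B), and integrate $P_p^\perp\gamma'$ along the arc $\gamma$ from $p$ to $p'$, using (6).

(iii) For small $c$, (6) gives $\|P_x-P_q\|\le1/2$ when $x\in M_j$ and $\|x-q\|<4c\rho$. There the smooth tangent field $x\mapsto(P_q|_{T_x})^{-1}v$ has norm at most $2\|v\|$. Up to time $1$, its integral curve from $q'$ stays in $\{x\in K^j:\|x-q\|\le3c\rho\}$, a compact subset of $M_j$. Let $q''$ be its endpoint. The last estimate follows as in (ii). ∎

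For $j=0$ the pieces are taken to be the points of the finite set $K^0$.

The map $\Omega$ is familiar from the work of Kalton and Peck [14]. On scalars it obeys the product rule, which is the reason for the next lemma.

**Lemma 2.** *For any list of at most $n+2$ points $p_a\in K$ there are $v_a\in T_{p_a}$ such that*
$$\|v_a-v_b-\Omega(p_a-p_b)\|\le C\|p_a-p_b\|\qquad\text{for all }a,b,$$
*with $C$ independent of the points.*

**Proof.** Let $p_a\in M_{j_a}$. There are finitely many possible lists $(j_a)$. Apply (C) to $\prod_aK^{j_a}$ and to all coordinates $g$ of all differences $p_a-p_b$. Write $(p_a)=\varphi(\zeta)$ with $\zeta\in[-\frac12,\frac12]^s$, and put
$$\dot\zeta=(\Omega(\zeta_1),\dots,\Omega(\zeta_s)),\qquad (v_a)=D\varphi(\zeta)\dot\zeta .$$
Since $M_{j_a}$ is open in $K^{j_a}$, we have $v_a\in T_{p_a}$.

The derivative of a monomial $\mu$ in the direction $\dot\zeta$ is exactly $\Omega(\mu(\zeta))$. The nonvanishing factor, its reciprocal and its derivative are bounded on the closed cube. So the derivative of $g\circ\varphi$ is $\Omega(g)+O(|g|)$. Finally, for a coordinate $g$ of a vector $y$, we have $\Omega(g)=g\log(1/\|y\|)+O(\|y\|)$. ∎

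### Some auxiliary functions

We call $G\in C^1(\mathbb R^{n+1})$ *admissible* if there is a constant $C$ with the following property. For every $p\in K$ and $0<\|y\|\le1/2$ there is a symmetric matrix $H$ such that, with $\ell=\log(1/\|y\|)$,
$$\|\nabla G(p+y)-\nabla G(p)-Hy\|\le C\|y\|,\qquad 0\preceq H\preceq\ell I,\qquad \|(H-\ell I)P_p^\perp\|\le C. \tag{8}$$
In particular,
$$\nabla G(p+y)-\nabla G(p)=\Omega(y)+O(\|y\|)\qquad\text{if }P_py=0. \tag{9}$$
Adding a $C^{1,1}$ function preserves admissibility.

**Lemma 3.** *An admissible function exists.*

**Proof.** Let $t$ range over $\frac12,\frac14,\dots$. Put $h_t(x)=\frac12\rho_j(x)^2$, where $j\geq 0$ is the least index with $\rho_j(x)\le t$. Put $h_t(x)=0$ if there is no such index. Let $g_t$ be the convolution of $h_t$ with a fixed smooth probability density, rescaled to have support in the ball of radius $t/4$. Since $0\le h_t\le t^2$, the derivatives of $g_t$ of order $i\le3$ are $O(t^{2-i})$. Hence
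$$G=(\log2)\sum_tg_t$$
is of class $C^1$.

Fix $p\in K$. For each $t$, let $j$ be the index with $\rho_j(p)\le t<\rho_{j-1}(p)$, and let $q_t\in M_j$ be a point of $K^j$ nearest to $p$. We claim that
$$\sum_t\|\nabla^2g_t(p)-P_{q_t}^\perp\|\le C,\qquad \sum_t\|P_{q_t}P_p^\perp\|\le C. \tag{10}$$
Every term is bounded. Apart from a bounded number of values of $t$, we have $2\rho_j(p)\le t\le c\rho$, where $\rho=\rho_{j-1}(p)$ and $c$ is a small fixed constant. It suffices to sum over these $t$ for a fixed $j$. By (6), the terms of the second sum are then $O(t/\rho)$, and they vanish if $j=0$. So the second sum is bounded.

For the first sum write $q=q_t$. Let $\delta_\Gamma$ be the distance from $p$ to the piece $\Gamma$ of $M_j$, and put
$$\epsilon_t=\frac t\rho+\sum_{\Gamma:\ \delta_\Gamma\le t}\frac{\delta_\Gamma}t .$$
Summing geometric series gives $\sum_t\epsilon_t\le C$.

Let $\|x-p\|\le t/4$. Then $\rho_j(x)\le 3t/4$ and $h_t(x)=\frac12\rho_j(x)^2$. Lemma 1(iii) with $v=P_q(x-q)$ gives
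$$\rho_j(x)\le\|P_q^\perp(x-q)\|+Ct^2/\rho,$$
which is trivial for $j=0$.

Conversely, let $x'$ be a point of $K^j$ nearest to $x$. It lies within $t$ of $p$, hence in a piece $\Gamma$ with $\delta_\Gamma\le t$. Choose $p'\in\Gamma$ with $\|p'-p\|\le\delta_\Gamma+t^2/\rho$. Since $\|q-p\|\le\delta_\Gamma$, (6) and (7) give
$$\|P_q^\perp(x'-q)\|\le\|p'-q\|+\|P_q^\perp(x'-p')\|\le2\delta_\Gamma+Ct^2/\rho .$$
So $\rho_j(x)=\|x-x'\|\ge\|P_q^\perp(x-q)\|-C\epsilon_tt$.

We have shown that $h_t(x)=\frac12\|P_q^\perp(x-q)\|^2+O(\epsilon_tt^2)$ for $\|x-p\|\le t/4$. Convolution yields $\nabla^2g_t(p)=P_q^\perp+O(\epsilon_t)$, which proves (10).

Now take $H=(\log2)\sum_{t\ge\|y\|}P_{q_t}^\perp$. This sum has $\lfloor\ell/\log2\rfloor$ terms, so the last two conditions in (8) follow from (10). For the first, the scales $t<\|y\|$ contribute $O(\|y\|)$ to $\nabla G(p+y)-\nabla G(p)$. For the other scales,
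$$\nabla g_t(p+y)-\nabla g_t(p)=\nabla^2g_t(p)y+O(\|y\|^2/t).$$
Summing and using (10) completes the proof. ∎

**Lemma 4.** *There is an admissible function whose gradient is tangent on $K$.*

**Proof.** By adding a smooth function with compact support, we can make $\nabla G$ vanish on $K^0$. Suppose that $G$ is admissible and that $X=\nabla G$ is tangent on $K^{j-1}$. Put $\nu(q)=P_q^\perp X(q)$ for $q\in K^j$. We show that $\nu$ is Lipschitz, and then remove it by a $C^{1,1}$ correction.

*Step 1: a tangent field close to $X$.* Let $q,q'\in M_j$, $\rho=\rho_{j-1}(q)$ and $y=q'-q$, with $0<\|y\|\le\rho$. Put $q_j=q$. For $i=j,\dots,1$, let $q_{i-1}$ be a point of $K^{i-1}$ nearest to $q_i$. Then $q_i-q_{i-1}$ is orthogonal to $T_{q_{i-1}}$.

Lemma 2 provides vectors $v_0,\dots,v_j,v'$ for the points $q_0,\dots,q_j,q'$. Put $e_i=X(q_i)-v_i$. By (9),
$$\|e_i-e_{i-1}\|\le C\|q_i-q_{i-1}\|.$$
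Also $e_0=0$, and $e_i\in T_{q_i}$ for $i<j$.

For each $i<j$ there is a $C$-Lipschitz tangent field $Y_i$ with $Y_i(q_i)=e_i$. Indeed, take $Y_0=0$. If $q_i=q_{i-1}$, take $Y_i=Y_{i-1}$. Otherwise $q_i\in M_i$, and the tangent vector $e_i-Y_{i-1}(q_i)$ has norm at most $C\rho_{i-1}(q_i)$. In that case add to $Y_{i-1}$ the field given by Lemma 1(i).

*Step 2: $\nu$ is Lipschitz.* With $Y=Y_{j-1}$, put
$$a=X(q)-v_j-Y(q),\qquad a'=X(q')-v'-Y(q').$$
Then $\nu(q)=P_q^\perp a$, $\nu(q')=P_{q'}^\perp a'$ and $\|a\|\le C\rho$. In particular,
$$\|\nu(q)\|\le C\rho_{j-1}(q). \tag{11}$$
By (8) and Lemma 2, $a'-a=(H-\ell I)y+O(\|y\|)$. Since $H$ is symmetric, it follows that
$$\|P_q^\perp(a'-a)\|\le C\|y\|,\qquad \|a'\|\le C\rho+\ell\|P_qy\|.$$
Write $\nu(q')-\nu(q)=(P_q-P_{q'})a'+P_q^\perp(a'-a)$ and use (6). We obtain
$$\|\nu(q')-\nu(q)\|\le C\|y\|\Big(1+\frac{\|P_qy\|}\rho\log\frac1{\|y\|}\Big). \tag{12}$$

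Letting $q'\to q$ shows that the pointwise Lipschitz constant of $\nu$ on $M_j$ is uniformly bounded. So $\nu$ is $C$-Lipschitz with respect to arc length in $M_j$.

If $\|y\|\le c\rho$, Lemma 1(iii) joins $q'$, by an arc of length at most $2\|y\|$, to a point $q''$ with $P_q(q''-q)=0$. Applying (12) to the pair $q,q''$, we conclude that $\|\nu(q')-\nu(q)\|\le C\|y\|$. For all other pairs of points of $K^j$, the Lipschitz inequality follows from (11).

*Step 3: removal of $\nu$.* We treat the pieces of $M_j$ one at a time. Suppose that $\nu$ is Lipschitz on $K^j$ and vanishes on a set $W\supset K^{j-1}$. Let $\Gamma$ be the next piece. We check the second condition of (D) on $W\cup\Gamma$:

- If $p\in W$, it is trivial.
- If $p\in\Gamma$ and $p'\in W$, it follows from $\|\nu(p)\|\le C\|p-p'\|$.
- If $p,p'\in\Gamma$, it follows from (7) and (11), because $\nu(p)$ is orthogonal to $T_p$.

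So there is $u\in C^{1,1}$ with $\nabla u=\nu$ on $W\cup\Gamma$. Replace $G$ by $G-u$. The new normal component $\nu-P^\perp\nabla u$ vanishes on $W\cup\Gamma$. It is again Lipschitz on $K^j$, by (6) and the bound $\|\nabla u\|\le C\rho_{j-1}$.

After finitely many such steps the gradient is tangent on $K^j$. Induction on $j$ finishes the proof. ∎

We can now define the merit function. Only the next lemma is used in the rest of the paper.

**Lemma 5.** *Let finitely many functions $h$ be analytic near $z\in\mathbb R^n$ and vanish at $z$. There are a ball $B$ centred at $z$ and $\Phi\in C^1(\mathbb R^n)$, with $\Phi(z)=0$, such that for $x\in B$, $\|y\|\le1/2$ and each $h$,*
$$\|\nabla\Phi(z+y)-\Omega(y)\|\le C\|y\|, \tag{13}$$
$$-C\|y\|^2\le\Phi(x+y)-\Phi(x)-\langle\nabla\Phi(x),y\rangle\le\psi(\|y\|)+C\|y\|^2, \tag{14}$$
$$|\langle\nabla h(x),\nabla\Phi(x)\rangle-\Omega(h(x))|\le C|h(x)|. \tag{15}$$

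**Proof.** Let $B$ be a small closed ball. Let $K$ be the union of $B\times\{0\}$ and the graphs of the functions $h$ over $B$. In (A), take these sets and the point $(z,0)$ as the given subsets. With $G$ from Lemma 4, put $\Phi(x)=G(x,0)-G(z,0)$.

Since $T_{(z,0)}=\{0\}$, (9) gives (13). Integrating (8) along the segment from $(x,0)$ to $(x+y,0)$ gives (14).

For $x\in B$ we have $T_{(x,0)}\subset\mathbb R^n\times\{0\}$. Hence, by (9),
$$\nabla G(x,h(x))=\big(\nabla\Phi(x),\,\Omega(h(x))\big)+O(|h(x)|).$$
This vector is tangent to the graph of $h$, so it is orthogonal to $(\nabla h(x),-1)$. This proves (15). ∎

We record three consequences. First, by (13),
$$\Phi(x)=\psi(\|x-z\|)+O(\|x-z\|^2).$$
After shrinking $B$, we therefore have $\Phi(x)\ge\|x-z\|^2$ on $B$ and, for small $r$,
$$x\in B,\quad\Phi(x)\le3\psi(r)\quad\Longrightarrow\quad\|x-z\|\le2r. \tag{16}$$

Second, let $x,x'\in B$, $\sigma=\|x'-x\|$, $\theta\ge0$ and $\theta\sigma\le1/2$. Apply the upper bound in (14) at $x'$, with $y=x-x'$ and with $y=\theta(x'-x)$. Eliminating the gradient gives
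$$\Phi(x'+\theta(x'-x))-\Phi(x')\le\theta\,[\Phi(x')-\Phi(x)]+\theta\psi(\sigma)+\psi(\theta\sigma)+C(\theta+\theta^2)\sigma^2. \tag{17}$$

Third, logarithms can be referred to a common scale. If $\eta>0$ and $\ell=\log(1/\eta)$, then $\Omega(y)=\ell y+O(\eta)$ whenever $y=O(\eta)$. For all $a\ge0$,
$$\psi(a)=\tfrac12\ell a^2+\tfrac12a^2\log(\eta/a)\le\tfrac12\ell a^2+\eta^2. \tag{18}$$

### Descent along the iteration

In the next two lemmas, $z$ is a solution near $x^*$, and $\Phi$ is given by Lemma 5 for the components of $F$. The point $x$ satisfies $F(x)\ne0$, and $r=\|x-z\|$ is sufficiently small. We write
$$R=R(x),\qquad \ell=\log(1/R),\qquad \sigma=\|S(x)-x\|.$$
By (3), $\ell\ge\frac12\log(1/r)$. All constants are uniform in $w$ and $\xi$.

**Lemma 6.** *We have*
$$\Phi(S(x))-\Phi(x)\le-\tfrac12\ell R^2+CR^2,\qquad cR^2/r\le\sigma\le CR,\qquad (2\lambda-1)\sigma^2=R^2+O(R^3).$$

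**Proof.** Put $s_i=x_i-x_{i-1}$. The vectors $s_i$, $u_i$ and $F_i(x_{i-1})$ are $O(R)$, and $\langle F_i(x_{i-1}),u_i\rangle=-\|s_i\|^2/w_i$. By (15), $J_i\nabla\Phi=\ell F_i+O(R)$ at $x_{i-1}$. Hence
$$\langle\nabla\Phi(x_{i-1}),s_i\rangle=-\ell\|s_i\|^2/w_i+O(R^2).$$
By (14) and (18),
$$\Phi(x_i)-\Phi(x_{i-1})\le-\tfrac12\ell\,(2/w_i-1)\|s_i\|^2+CR^2 .$$
Summation gives the first assertion.

Together with (13), it yields $\frac14\ell R^2\le C\sigma r\log(1/r)$. This is the lower bound on $\sigma$, and the upper bound is clear.

Finally, expand $F_i(x)$ about $x_{i-1}$:
$$\lambda\sigma^2=\sum_i\big(\|s_i\|^2/w_i+\langle x_{i-1}-x,s_i\rangle\big)+O(R^3)=\tfrac12R^2+\tfrac12\sigma^2+O(R^3).$$
(For unrelaxed affine projections this is the identity of [28].) ∎

**Lemma 7.** *The point $x^+=A(x,w,\xi)$ is well defined, $\|x^+-z\|\le Cr$, and $t\ge c$. For every $\xi\in[0,2]$,*
$$\Phi(x^+)\le\Phi(x)-tR^2 .$$
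*If $\xi\le1$, then $\Phi(x^+)\le\Phi(x)-\frac1{10}\ell tR^2$.*

**Proof.** Put $Q=(2\lambda-1)\sigma^2$. Then $R^2/2\le Q\le2R^2$ and
$$(t-1)\sigma^2=\tfrac\xi2(Q-\sigma^2).$$
So $t$ lies between $1$ and $Q/\sigma^2$. By Lemma 6, $t\ge c$ and $t\sigma\le Cr$.

If $t\le1$, the lower bound in (14), used at $x^+$, gives
$$\Phi(x^+)\le(1-t)\Phi(x)+t\Phi(S(x))+C\sigma^2 .$$
Both assertions then follow from Lemma 6, since $\ell$ is large.

Let $t>1$ and $a=(t-1)\sigma$. Combining Lemma 6 with (17) and (18), we get
$$\Phi(x^+)-\Phi(x)\le-\tfrac12t\ell\Big[\big(1-\tfrac\xi2\big)Q+\tfrac\xi2\sigma^2\Big]+\tfrac12a^2\log\frac Ra+C_1tR^2. \tag{19}$$
The middle term is at most $R^2$. If $\xi\le1$, the bracket is at least $R^2/4$, and both assertions follow.

Let $\xi>1$. Fix $\theta\in(0,\frac18)$ with $\log(1/(8\theta))\ge32(C_1+1)$. If $\sigma\ge\theta R$, the bracket is at least $\theta^2R^2/2$, which suffices for large $\ell$. If $\sigma<\theta R$, then $(t-1)\sigma^2\ge R^2/8$. Hence
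$$t\ge2,\qquad a\ge R/(8\theta),\qquad a^2\ge tR^2/16 .$$
The middle term of (19) is then at most $-(C_1+1)tR^2$. ∎

**Theorem 1.** *Under the general hypotheses there is $\epsilon>0$ with the following property. If $\|x^0-x^*\|<\epsilon$, $w^k\in[\delta,2-\delta]^m$ and $\xi^k\in[0,2]$, then the ASOP sequence is well defined, satisfies $\|x^k-x^*\|\le2\|x^0-x^*\|$, and converges to a solution of $F(x)=0$.*

**Proof.** Take $z=x^*$. By Lemma 7, (16) and induction, $\Phi(x^k)$ is nonincreasing and the stated bound holds. Moreover $\sum_k\|F(x^k)\|^2<\infty$. So the sequence has a cluster point $z'$, and $z'$ is a solution.

Repeat the argument with centre $z'$, starting from an iterate $x^l$ close to $z'$. It gives $\|x^k-z'\|\le2\|x^l-z'\|$ for all $k\ge l$. Hence $x^k\to z'$. ∎

## 4. The speed of convergence

Throughout this section $w$ is fixed.

### Arbitrary solutions

We first show that a symmetric sweep is nearly a gradient step.

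**Lemma 8.** *Let $f=\frac12R^2$ and $g(x)=x-\tilde S(x)$. Near $x^*$, the function $f$ is analytic and*
$$f\ge0,\qquad -C\sqrt f\,I\preceq\nabla^2f\preceq(1+C\sqrt f)\,I,\qquad \|g-\nabla f\|\le Cf. \tag{20}$$

**Proof.** All quantities in (1) are analytic in $x$. Let $\mathfrak a$ be the ideal of analytic germs at $x^*$ generated by the components of $F$. Modulo $\mathfrak a^2$, a sweep coincides with the sweep for the linearization of $F$ at $x$. For the latter we use the classical formulas (cf. [4]).

Let $L=L(x)$ be block lower triangular, with blocks $J_iJ_j^T$ below the diagonal and $J_iJ_i^T/w_i$ on it. Put
$$E=L+L^T-JJ^T,\qquad W=L^{-T}EL^{-1}.$$
The matrix $E$ is block diagonal, with positive definite blocks $(2/w_i-1)J_iJ_i^T$. The forward multipliers are $u\equiv-L^{-1}F$, and the backward ones are $u'\equiv-L^{-T}(F+JJ^Tu)$. Hence
$$g\equiv J^TWF\pmod{\mathfrak a^2},\qquad f\equiv\tfrac12F^TWF\pmod{\mathfrak a^3}.$$
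Differentiation gives $\nabla f=g+O(\|F\|^2)$ and $\nabla^2f=J^TWJ+O(\|F\|)$.

With $T=I-J^TL^{-1}J$, we have $0\preceq J^TWJ=I-T^TT\preceq I$. Now use (3). ∎

The next proof follows the energy method for convex functions [1,27], with $\Phi$ in place of the squared distance. The energy has to carry a logarithmic weight. This weight absorbs the error terms of Lemma 5, so their constants do not enter the final bound.

**Lemma 9.** *Let $f$ be analytic near $z$, with $f(z)=0$, and let $f$ and $g$ satisfy (20) near $z$. Let $\Phi$ be given by Lemma 5 for $h=f$. Consider (5) with $\tilde S(y)=y-g(y)$. If $r=\|x^0-z\|$ is small enough, then for all $k\ge1$,*
$$\Phi(x^k)\le\Phi(x^0)+\psi\big(\sqrt{2f(x^0)}\big),\qquad \|x^k-z\|\le2r,\qquad \sqrt{2f(x^k)}\le12r/k .$$

**Proof.** Put $v^k=x^k-x^{k-1}$, $\Delta_k=\Phi(x^k)-\Phi(x^{k-1})$, and
$$\eta_k^2=2f(x^k)+\|v^k\|^2,\qquad \ell_k=\log(1/\eta_k),$$
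$$U_k=\ell_kf(x^k),\qquad V_k=\tfrac12\ell_k\|v^k\|^2,\qquad E_k=U_k+V_k=\psi(\eta_k).$$
If $\eta_k=0$, we set $U_k=V_k=0$, and the sequence is constant from then on.

*Step 1: one iteration.* Suppose that $x^k$ is near $z$ and that $\eta=\eta_k>0$ is small. Write
$$\ell=\ell_k,\qquad \beta=k/(k+4),\qquad y=y^k,\qquad g=g(y).$$
Since $f\ge0$ has a bounded Hessian, $\|\nabla f\|^2\le Cf$ near $z$, so $\sqrt f$ is Lipschitz. Therefore $g=O(\eta)$, and $f=O(\eta^2)$ on the segments from $y$ to $x^k$ and to $x^{k+1}$. By (20),
$$f(x^{k+1})\le f(y)-\tfrac12\|g\|^2+C\eta^3,\qquad f(y)\le f(x^k)+\langle g,\beta v^k\rangle+C\eta^3. \tag{21}$$
As $v^{k+1}=\beta v^k-g$, these give
$$\eta_{k+1}^2\le\eta^2-(1-\beta^2)\|v^k\|^2+C\eta^3 .$$
In particular $\eta_{k+1}\le2\eta$. The function $e\mapsto\psi(\sqrt{2e})$ is concave, with derivative $\ell-\frac12>0$ at $e=\eta^2/2$. Hence
$$E_{k+1}\le U_k+\beta^2V_k+(1-\beta^2)\eta^2+C\ell\eta^3. \tag{22}$$

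By (17) and (18),
$$\Phi(y)-\Phi(x^k)\le\beta\Delta_k+(\beta+\beta^2)V_k+C\eta^2 .$$
Since $f(y)=O(\eta^2)$, (15) and (20) give $\langle\nabla\Phi(y),g\rangle=2\ell f(y)+O(\eta^2)$. So by (14), (18) and (21),
$$\Phi(x^{k+1})-\Phi(y)\le-\ell\big(2f(y)-\tfrac12\|g\|^2\big)+C\eta^2\le-\ell f(x^{k+1})+C\eta^2 .$$
Also $(\ell_{k+1}-\ell)f(x^{k+1})\le\eta^2$, because $f(x^{k+1})\le\frac12\eta_{k+1}^2$. Altogether,
$$\Delta_{k+1}+U_{k+1}\le\beta\Delta_k+(\beta+\beta^2)V_k+C\eta^2. \tag{23}$$

*Step 2: a decreasing quantity.* Put $a_k=k/3$, $b_k=\frac54a_k(1+a_k)$ and
$$\mathcal E_k=\Phi(x^k)+a_k\Delta_k+(1+a_k)U_k+b_kE_k .$$
We have $(1+a_{k+1})\beta=a_k$ and
$$\mathcal E_{k+1}=\Phi(x^k)+(1+a_{k+1})(\Delta_{k+1}+U_{k+1})+b_{k+1}E_{k+1}.$$
Insert (22) and (23). In the resulting bound for $\mathcal E_{k+1}-\mathcal E_k$, the terms in $\Delta_k$ cancel. The coefficients of $U_k$ and $V_k$ are, respectively,
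$$b_{k+1}-b_k-1-a_k=-\tfrac16a_k-\tfrac49,\qquad a_k(1+\beta)+\beta^2b_{k+1}-b_k=-\tfrac14a_k(1+\beta).$$
Since $V_0=0$ and $1-\beta^2\le8/(k+4)$, we obtain
$$\mathcal E_{k+1}-\mathcal E_k\le-(k+1)E_k\Big[\frac1{24}-\frac C{\ell_k}-C(k+1)\eta_k\Big]. \tag{24}$$
The right side is nonpositive whenever $(k+1)\eta_k$ is below a fixed small constant.

*Step 3: induction.* Here $o(1)$ refers to $r\to0$ and is uniform in $k$. By (20), $\eta_0\le(1+o(1))r$. Hence
$$\mathcal E_0=\Phi(x^0)+\psi(\eta_0)\le(2+o(1))\psi(r).$$
We claim that for all $k$,
$$\mathcal E_k\le\mathcal E_0,\qquad \Phi(x^k)\le\mathcal E_0,\qquad \|x^k-z\|\le2r,\qquad (k+1)\eta_k\le24r .$$
This holds for $k=0$. Assume it for $k$. Then (24) gives $\mathcal E_{k+1}\le\mathcal E_0$. Dropping nonnegative terms, we find
$$(1+a_{k+1})\Phi(x^{k+1})-a_{k+1}\Phi(x^k)\le\mathcal E_0,$$
so $\Phi(x^{k+1})\le\mathcal E_0$. Since $\eta_{k+1}\le48r$, the point $x^{k+1}$ is still in $B$. Consequently $x^k$ and $x^{k+1}$ both lie within $(\sqrt2+o(1))r$ of $z$. By (13),
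$$|\Delta_{k+1}|\le(\sqrt2+o(1))\,\eta_{k+1}\,r\log(1/r).$$

Now use $b_{k+1}E_{k+1}\le\mathcal E_0+a_{k+1}|\Delta_{k+1}|$ and $\ell_{k+1}\ge(1-o(1))\log(1/r)$. For $X=a_{k+1}\eta_{k+1}/r$ they give
$$\tfrac12X^2\le(1+o(1))(1+\sqrt2X).$$
Hence $X\le4$ for small $r$, that is, $(k+1)\eta_{k+1}\le12r$. This closes the induction and proves the lemma. ∎

We come to the main result.

**Theorem 2.** *Under the general hypotheses there is $\epsilon>0$ such that the following holds whenever $r=\|x^0-x^*\|<\epsilon$.*

*(i) MSOP is well defined, and for all $k\ge1$,*
$$\|x^k-x^*\|\le2r,\qquad R(x^k)\le\frac{12\,\|x^0-x^*\|}k .$$

*(ii) Restarted MSOP stays within $2r$ of $x^*$ and converges to a solution. For every $\tau>0$, it reaches a point with $R\le\tau$ in at most $104\,r/\tau$ iterations.*

*(iii) Suppose in addition that $\|F(x)\|\ge c\|x-x^*\|^d$ near $x^*$, with $d>1$. Then the error of restarted MSOP after a total of $k$ iterations is $O(k^{-1/(d-1)})$.*

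By the Łojasiewicz inequality [3, Theorem 6.4], every isolated solution satisfies the assumption of (iii) for some $d$.

**Proof.** Part (i) follows from Lemmas 8 and 9.

(ii) Let $p_0=x^0,p_1,\dots$ be the restart points. Put $R_j=R(p_j)$ and $r_j=\|p_j-x^*\|$. We may assume that no $R_j$ vanishes. We have $R_{j+1}\le R_j/2$ and $R_0\le(1+o(1))r$.

By Lemma 9, (16) and induction on $j$, every iterate $x$ satisfies
$$\Phi(x)\le\Phi(x^0)+\sum_{j\ge0}\psi(2^{-j}R_0)\le\big(\tfrac73+o(1)\big)\psi(r)$$
and lies within $2r$ of $x^*$.

Since $R_j\le2r_j$, part (i) shows that the stage starting at $p_j$ has at most
$$\lceil24r_j/R_j\rceil\le26r_j/R_j$$
iterations. Summing over the stages with $R_j>\tau$ gives the bound $104\,r/\tau$.

Any cluster point $z$ of $(p_j)$ is a solution, and (20) holds near it. The confinement argument with centre $z$ keeps all iterates after $p_j$ within $2\|p_j-z\|$ of $z$, once this distance is small. So the whole sequence converges to $z$.

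(iii) Now $r_j\le CR_j^{1/d}$. If iteration number $k$ belongs to stage $j$, then
$$k\le C\sum_{i\le j}R_i^{-(d-1)/d}\le CR_j^{-(d-1)/d}.$$
Its error is at most $2r_j\le CR_j^{1/d}\le Ck^{-1/(d-1)}$. ∎

**Corollary.** *Let $z$ be a local minimizer of a real-analytic function $\phi$, and let $\nabla^2\phi\preceq\Lambda I$ near $z$, with $\Lambda>0$. If $x^0$ is close enough to $z$, the iteration (5) with $\tilde S(y)=y-\nabla\phi(y)/\Lambda$ satisfies*
$$0\le\phi(x^k)-\phi(z)\le72\,\Lambda\|x^0-z\|^2/k^2\qquad(k\ge1).$$

**Proof.** Apply Lemma 9 to $f=(\phi-\phi(z))/\Lambda$ and $g=\nabla f$. Only the lower Hessian bound in (20) needs checking, and it is clear where $f=0$. Elsewhere, take a unit vector $e$ and $s=f(x)^{1/4}$. The bound follows from
$$0\le f(x+se)+f(x-se)=2f(x)+s^2e^T\nabla^2f(x)e+O(s^4).\qquad∎$$

### Solutions of uniform order

We return to the forward sweep and to ASOP. Translate so that $x^*=0$. Let $N\ne\{0\}$ be the null space of $J(0)$, and let $P$ be the orthogonal projector onto $N$. Let $\Pi$ be the orthogonal projector onto the range of $J(0)$.

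For small $\zeta\in N$, the equations $Px=\zeta$, $\Pi F(x)=0$ have a unique small solution $x=\gamma_0(\zeta)$, which is analytic in $\zeta$. This is the Lyapunov–Schmidt reduction. We say that $x^*$ has *uniform order $d$* if the lowest homogeneous term of $F\circ\gamma_0$ has degree $d$ and has no zero in $N\setminus\{0\}$. Necessarily $d\ge2$. Every isolated solution with $\dim N=1$ has a uniform order, whatever its multiplicity.

Write $s(x)=S(x)-x$ and $e(x)=\|(I-P)s(x)\|$.

**Lemma 10.** *If $x^*=0$ has uniform order $d$, there is $q\in(0,1)$ such that, for small $x$ and $\zeta=Px$,*
$$R(x)\ge c\|x\|^d,\qquad \|s(x)\|\le C\big(\|\zeta\|^{2d-1}+e(x)\big),\qquad e(S(x))\le q\,e(x)+C\|x\|\|\zeta\|^{2d-1}.$$

**Proof.** The implicit function theorem gives $\|x-\gamma_0(\zeta)\|\le C\|F(x)\|$. Hence
$$\|\zeta\|^d\le C\|F(\gamma_0(\zeta))\|\le C\|F(x)\|.$$
These two bounds and (3) give the first inequality.

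The matrix $T=S'(0)$ is a product of relaxed projectors. It is the identity on $N$, leaves $N^\perp$ invariant, and has norm less than $1$ there. So the equations $Px=\zeta$, $(I-P)s(x)=0$ also define an analytic map $x=\gamma(\zeta)$, and
$$\|x-\gamma(Px)\|\le Ce(x)\le C\|F(x)\|.$$
Taking $x=\gamma_0(\zeta)$ shows that $F\circ\gamma=O(\|\zeta\|^d)$. By analyticity, $D(F\circ\gamma)=O(\|\zeta\|^{d-1})$.

By (1), $s=J^Tu+O(\|F\|^2)$ with $u=O(\|F\|)$. At the point $\gamma(\zeta)$ the vector $s$ belongs to $N$. So for a unit vector $v\in N$,
$$\langle s,v\rangle=\langle s,D\gamma\,v\rangle=\langle u,D(F\circ\gamma)v\rangle+O(\|\zeta\|^{2d})=O(\|\zeta\|^{2d-1}).$$
Since $s$ is Lipschitz, the second inequality follows.

The third follows from the second and from $s(S(x))=Ts(x)+O(\|x\|\|s(x)\|)$. ∎

**Theorem 3.** *Assume the general hypotheses, and let $x^*$ be a singular solution of uniform order $d$.*

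*(i) There is an open set of starting points, with $x^*$ in its closure, from which SOP satisfies $\|x^k-x^*\|\ge c\,k^{-1/(2d-2)}$ for all $k\ge1$. Here $c$ depends on $x^0$.*

*(ii) Let $\xi^k=1$ when $k+1$ is a perfect square, and $\xi^k=0$ otherwise. From every starting point close enough to $x^*$, ASOP satisfies*
$$\|x^k-x^*\|\le C\exp(-c\sqrt k).$$

**Proof.** (i) Start near $0$ in the open set where $e(x)<\|Px\|^{2d-1}$. This set contains $\gamma(\zeta)$ for all small $\zeta\ne0$. The iterates stay near $0$ by Theorem 1. In this set, Lemma 10 gives
$$\|PS(x)\|\ge\|\zeta\|\big(1-C\|\zeta\|^{2d-2}\big),\qquad e(S(x))\le(q+C\|x\|)\|\zeta\|^{2d-1}.$$
So the iterates remain in the set, and $\|Px^k\|^{-(2d-2)}$ grows by at most a constant at each step.

(ii) Let $\Phi$ be as in Lemma 7, with $z=0$. It is nonincreasing along the sequence. Put $p_j=x^{j^2}$ and $r=\|p_j\|$. From $p_j$ the method makes $2j$ plain sweeps, reaching a point $x'$. One accelerated iteration then gives $p_{j+1}$. All these points have norm at most $2r$. By Lemma 10,
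$$\sigma:=\|s(x')\|\le C\big(q^{2j}r+r^{2d-1}\big).$$
There are three cases.

- If $q^{2j}>r^{2d-2}$, then $\Phi(p_{j+1})\le\Phi(p_j)\le r\le q^{j/(d-1)}$.
- If $\|x'\|\le r/2$, then $\Phi(p_{j+1})\le\Phi(x')\le\frac12\Phi(p_j)$.
- Otherwise $\sigma\le Cr^{2d-1}$ and $R(x')\ge cr^d$. By Lemma 6, $t=\lambda\ge R(x')^2/(4\sigma^2)$. Lemma 7 then shows that the accelerated iteration lowers $\Phi$ by at least
$$c\log(1/r)\,R(x')^4/\sigma^2\ge c\,r^2\log(1/r)\ge c\,\Phi(p_j).$$

Thus $\Phi(p_{j+1})\le\max\{\theta\Phi(p_j),\theta^j\}$ for some fixed $\theta<1$, and so $\Phi(p_j)\le\theta^{j-1}$. Finally, $\|x^k\|^2\le\Phi(x^k)\le\Phi(p_j)$ for $k\ge j^2$. ∎

## 5. Examples

**Example 1** (the order $1/k$ is optimal). Let $0\preceq H\preceq I$ be symmetric. Take $w=(1,1)$ and the blocks
$$F_1(a,b)=b,\qquad F_2(a,b)=H^{1/2}a+(I-H)^{1/2}b .$$
Then $\tilde S(a,0)=(a-Ha,0)$ and $R(a,0)^2=a^THa$. So the symmetric sweep reproduces a gradient step on an arbitrary convex quadratic with Hessian at most $I$.

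Consider any method whose iterates lie in $x^0$ plus the span of the displacements $\tilde S(y)-y$ computed at earlier iterates. By [21, Theorem 2.1.7], for every $k$ there are $H$ and $x^0$ for which, after $k$ symmetric sweeps,
$$R\ge\frac{\sqrt3\,\|x^0-x^*\|}{4(k+1)} .$$
The system is linear, so $x^0$ can be scaled into any neighbourhood of $x^*$. Within this class of methods, the uniform bound of Theorem 2(i) is therefore optimal up to the constant.

**Example 2** (a solution without uniform order). For $d\ge3$, consider the three equations
$$z=0,\qquad z-(y-x^2)^2=0,\qquad z-x^d=0 .$$
The lowest term of the reduced map is a multiple of $y^2$, so Theorem 3 does not apply. However, $\|F\|\ge c\|(x,y,z)\|^d$ near $0$, and Theorem 2 gives the error $O(k^{-1/(d-1)})$.

**Example 3** (the condition on the blocks cannot be dropped). In the manner of Griewank and Osborne [12], treat
$$F(x,y)=(15x^3-16xy,\ y-x^2)$$
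as a single block, with $w=1$. Then $\lambda=1$, and ASOP is Newton's method. The origin is the only solution. For every $a\ne0$, the point $(a,\frac34a^2)$ is sent to $(2a,\frac34(2a)^2)$. The iterates thus escape from arbitrarily small neighbourhoods of the solution.

**Example 4** (smoothness is not enough). Let $h(x)=e^{-1/x^2}(2+\sin x^{-3})$ and $h(0)=0$. The system $y=0$, $y-h(x)=0$ is of class $C^\infty$, its gradients do not vanish, and its only solution is the origin. The zeros $a\ne0$ of $h'$ accumulate at $0$. With $w=(1,1)$, each point $(a,h(a))$ is fixed by $S$, and each point $(a,0)$ is fixed by $\tilde S$. So Theorems 1 and 2 both fail for this system.

## 6. Conclusions

For analytic systems with blocks of full row rank, a nonsingular Jacobian is needed neither for the local convergence of Martínez's method nor for acceleration. Near every solution, symmetric sweeps with momentum obey the residual bound of the linear theory up to an absolute constant, at the storage cost of a row-action method.

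In [19], an experiment on a discretized Poisson equation gave a smaller residual when the acceleration step was taken only once in ten iterations. Theorem 3 exhibits, for singular problems, a mechanism by which such spacing helps. The plain sweeps remove the rapidly decaying part of the displacement, and De Pierro's formula then produces a step comparable to the error.

Three limitations remain. The neighbourhoods in our theorems depend on the constants of a stratification, and we have no estimate of their size. For nonisolated solutions we bound the residual and prove convergence of ASOP and restarted MSOP, but give no rate for the error. Finally, we do not know whether some choice of the parameters $\xi^k$ makes ASOP faster than every power of $k$ at all analytic singular solutions.
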